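\documentclass[a4paper,12pt]{article}
\usepackage[ruled]{algorithm2e}
\usepackage{times}
\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{examp}{Example}
\newenvironment{example}{\begin{examp}\rm}{\hfill$\Box$\end{examp}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}\par\medskip}

\newcommand{\Var}{\textit{Var}}
\newcommand{\Forget}{{\sf Forget}}
\newcommand{\F}{{\cal F}}
\newcommand{\C}{{\cal C}}
\newcommand{\SAT}{\textsc{sat}}

\title{On the Tractability of Fragments Closed under Conjunction and Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horn, Krom, renamable Horn and q-Horn theories are tractable, and each class is closed under forgetting. We study how these two properties are related. Call a family of constraints over a finite domain a \emph{fragment} if it contains all unary constraints and is closed under conjunction and forgetting. Different variables may play different roles in a fragment. We prove that every fragment either contains all Boolean functions on arbitrarily large sets of variables, and so has NP-hard satisfiability, or has polynomial-time satisfiability for constraints of any bounded arity. Thus the dichotomies of Schaefer (with constants) and of Bulatov (for conservative languages) do not need the assumption that a relation may be applied to arbitrary variables. In the propositional case we describe the fragments of the second kind explicitly, in terms of a Horn part that controls disjoint Krom, affine and bounded-size blocks. There we also handle clauses and parity equations of unbounded length.
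\end{abstract}

\section{Introduction}
\emph{Forgetting} removes variables from a knowledge base and keeps all its consequences on the other variables \cite{LinReiter,LLM}. Together with conjunction and conditioning, it is one of the basic transformations by which representation languages are compared \cite{DM}. Wang \cite{Wang} showed that the Horn, Krom, renamable Horn and q-Horn \cite{BCH} theories are closed under forgetting. He also showed that, for these theories, six reasoning problems about forgetting lie at least one level lower in the polynomial hierarchy than they do for CNF.

These results treat the classes one at a time. It is natural to ask which other fragments are closed under forgetting, and whether their tractability has a common cause. The known classification theorems do not answer this question, for two reasons.

Firstly, the theorems of Schaefer \cite{Schaefer} and Bulatov \cite{Bul11} concern constraint languages, in which a permitted relation may be applied to any variables. Renamable Horn and q-Horn theories are not of this kind. Each atom has its own sign and role, and these determine the clauses in which it may occur.

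Secondly, one can give every variable its own sort and test the resulting many-sorted language \cite{KRT,Carbonnel}. But this language allows arbitrarily many copies of each variable. A single constraint $x\ne y$ over three values, together with unary constraints, already makes it NP-hard. Conjunction and forgetting create no copies.

In this paper a \emph{fragment} is any family of constraints over a finite domain that contains all unary constraints and is closed under conjunction and forgetting. No symmetry or computability is assumed. Its \emph{dimension} is the supremum of the numbers $k$ such that it contains all Boolean functions on some $k$ variables, each restricted to two values. We prove the following.
\begin{itemize}
\item[(1)] A fragment of finite dimension has polynomial-time satisfiability for constraints of bounded arity. A fragment of infinite dimension is NP-hard already for arity three (Theorem~\ref{thm:main}). The algorithm depends only on the domain and on the bounds for arity and dimension. It is not told the roles of the variables.
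\item[(2)] For bounded arity, the drop by at least one level found in \cite{Wang} occurs in every fragment of finite dimension. In every other fragment the six problems are as hard as for CNF (Corollary~\ref{cor:six} and Table~\ref{tab}).
\item[(3)] A propositional fragment has finite dimension if and only if, after changing signs, its members can be written with a fixed Horn part that guards disjoint blocks, each block being Krom, affine or of bounded size (Theorem~\ref{thm:bool}). The q-Horn form is the case of one Krom block. For clauses and parity equations of any length, satisfiability takes time $2^k$ times a polynomial, where $k$ is the dimension (Theorem~\ref{thm:fpt}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Complexity in a fragment, for a fixed domain and arity bound $r\ge3$}\label{tab}
\begin{tabular}{l|c|c}
 & finite dimension & infinite dimension\\ \hline
satisfiability & in P & NP-complete\\
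\textsc{var-independence}, \textsc{var-strong} & in P & co-NP-complete\\
\textsc{var-weak}, \textsc{var-match} & in co-NP & $\Pi_2^{\rm P}$-complete\\
\textsc{var-entailment}, \textsc{var-equivalence} & in co-NP & $\Pi_2^{\rm P}$-complete
\end{tabular}
\end{table}

The algorithm in (1) follows the plan of the proofs of the conservative dichotomy by Barto \cite{Barto} and Bulatov \cite{Bul16}. Those proofs start from polymorphisms that are nontrivial on every pair of values. Such polymorphisms need not exist here, since a theory of small dimension may contain arbitrarily many overlapping constraints, each NP-hard as a language (Example~\ref{ex:levels}). We therefore derive the required structure from forgetting itself.

Section~\ref{sec:prelim} defines fragments and their dimension. Section~\ref{sec:main} develops their basic properties, the algorithm and the complexity results. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

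\section{Preliminaries}\label{sec:prelim}
We fix a finite \emph{domain} $D$ of size $d\ge2$ and a countable set of variables. In the \emph{propositional} case $D=\{0,1\}$, and variables are also called atoms.

\subsection{Constraints and fragments}
A \emph{constraint} is a set $R\subseteq D^X$ of tuples. The finite set $X=\Var(R)$ is its \emph{scope} and $|X|$ is its \emph{arity}. We write $t_Y$ for the part of a tuple $t$ on $Y$, and $t[x/a]$ for $t$ with its value at $x$ changed to $a$. The \emph{projection} of $R$ on $Y\subseteq X$ is $R_Y=\{t_Y\mid t\in R\}$, and $\Forget(R,V)=R_{X\setminus V}$. The \emph{conjunction} $R\land R'$ consists of the tuples on the union of the scopes that satisfy both constraints. To \emph{restrict} a constraint is to conjoin it with unary constraints. A \emph{theory} is a finite set of constraints, read as their conjunction.

\begin{definition}
A \emph{fragment} is a set $\F$ of constraints that contains all unary constraints and is closed under conjunction and forgetting. Its \emph{dimension} is the supremum of all $k$ for which there are distinct variables $x_1,\dots,x_k$ and two-element sets $E_1,\dots,E_k\subseteq D$ such that every subset of $E_1\times\dots\times E_k$, as a constraint on $x_1,\dots,x_k$, belongs to $\F$.
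\end{definition}
The dimension is always at least $1$. The dimension of a theory $\Sigma$ is that of the least fragment $\langle\Sigma\rangle$ containing it.

By $\SAT_r(\F)$ we denote the satisfiability problem for theories of arity at most $r$ that are promised to be subsets of $\F$. So that the names of variables carry no information, the variables of the whole input may have been relabelled injectively, in a way not known to the algorithm. Unless stated otherwise, constraints are given as tables.

A \emph{Mal'tsev operation} is a ternary operation $m$ satisfying $m(a,a,b)=m(b,a,a)=b$. We use the following result.
\begin{theorem}[\cite{BD}]\label{thm:BD}
For a fixed Mal'tsev operation on a finite set, satisfiability is decidable in polynomial time for theories whose constraints are closed under the coordinatewise application of that operation.
\end{theorem}
For bounded arity this remains true if every variable $x$ comes with its own set $L_x\subseteq D$ and its own Mal'tsev operation $m_x$ on $L_x$. Indeed, there are finitely many pairs $(L,m)$ with $\emptyset\ne L\subseteq D$. Let every variable range over their product, and let each constraint read the appropriate factors.

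\subsection{Horn formulas and other examples}
A CNF theory is \emph{q-Horn} if, after changing the signs of some atoms, its atoms can be split into sets $Q$ and $H$ such that every clause either is a Horn clause over $H$, or consists of negative literals over $H$ and at most two literals over $Q$. Once the signs and the partition are fixed, the formulas expressible in this form are closed under conjunction and under forgetting \cite{Wang}. So they form a fragment. Taking $Q=\emptyset$ gives the Horn fragment and its renamings, and taking $H=\emptyset$ gives the Krom fragment.

\begin{example}\label{ex:levels}
Take any graph whose edges are partitioned into matchings $M_1,M_2,M_3$. Each vertex is a variable whose value is a pair (level, colour) in $\{1,2,3\}^2$. An edge in $M_j$ requires its ends to have equal levels and, if that level is $j$, different colours. Any one of these constraints, restricted to level $j$, would express 3-colourability if it could be applied to arbitrary variables. The graph may also have large treewidth.

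Nevertheless the dimension is at most $2$. Call a constraint simple if it requires equal levels throughout its scope and, at each level $j$, imposes only conditions on single vertices and on edges of $M_j$. Simple constraints are closed under forgetting, and under conjunction when their scopes meet. So every member of the generated fragment is a conjunction of simple constraints, and hence of constraints of arity at most two.
\end{example}

\section{Forgetting and Tractability}\label{sec:main}
Fix $k\ge1$ and $r\ge2$, and put
\[\ell=\max(r,k+4),\qquad w=d\ell+2.\]
Let $\F$ be a fragment of dimension at most $k$. We work with a set $\C\subseteq\F$ that contains all unary constraints on its variables and is closed under forgetting, restriction, and conjunctions whose scope has at most $w$ variables. One choice is $\C=\F$. The algorithm will use a set $\C$ of polynomial size.

\subsection{Basic properties}
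A \emph{move} is a triple $\mu=(x,a,b)$, where $x$ is a variable and $a\ne b$ are values. Its \emph{reverse} is $\bar\mu=(x,b,a)$. When $x$ is restricted to $\{a,b\}$, we may read $\mu$ as the Boolean literal $x=b$ and $\bar\mu$ as its negation.

\begin{definition}
Let $x\ne y$. The move $\mu=(x,a,b)$ \emph{forces} $\nu=(y,c,e)$ if some constraint of $\C$ on $(x,y)$ contains $(a,c)$ and $(b,e)$ but not $(b,c)$. It does so \emph{strictly} if some such constraint also contains $(a,e)$.
\end{definition}
After restriction to $\{a,b\}\times\{c,e\}$, such a constraint is $\mu\supset\nu$ if it contains $(a,e)$, and $\mu\leftrightarrow\nu$ otherwise. If $\mu$ forces $\nu$, then $\bar\nu$ forces $\bar\mu$.

A \emph{component} is a strongly connected component of the forcing graph. Order the components linearly so that forcing never leads to an earlier component. A move $\mu$ is \emph{down}, \emph{balanced} or \emph{up} according as its component is later than, equal to, or earlier than that of $\bar\mu$. All moves of a component have the same type, and a balanced component is closed under reversal. A balanced component is
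\begin{itemize}
\item \emph{small} if its moves involve at most $\ell$ variables;
\item \emph{Krom} if it is not small and one of its moves strictly forces another;
\item \emph{affine} otherwise.
\end{itemize}
If $(x,a,b)$ lies in an affine component, we call the move, and the pair $\{a,b\}$ at $x$, \emph{affine}.

A tuple $u\notin R$ is \emph{critical} for $R$ if for each $x\in\Var(R)$ there is a value $v_x$ with $u[x/v_x]\in R$. We fix such values and call the moves $(x,u_x,v_x)$ \emph{repairs}. If $R\ne\emptyset$ and $u\notin R$, then $u_Y$ is critical for $R_Y$ whenever $Y$ is minimal with $u_Y\notin R_Y$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item For a critical tuple of $R\in\C$, the reverse of any repair forces the repairs at all other variables.
\item If $\mu$ is not up and forces $\nu$, then $\nu$ is down or lies in the component of $\mu$.
\item Let $\Omega$ consist of all down moves and any balanced components, and let $s,t\in R\in\C$. Let $u_x=t_x$ if $(x,s_x,t_x)\in\Omega$, and $u_x=s_x$ otherwise. Then $u\in R$.
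\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given two variables, fix all the others to their values in the critical tuple and forget them.

(ii) Suppose that the components differ. In the order of components we then have $\bar\nu<\bar\mu\le\mu<\nu$.

(iii) By (ii), $\Omega$ is closed under forcing. Restrict $R$ to $\prod_x\{s_x,t_x\}$ and suppose $u\notin R$. Pass to a projection for which $u$ is critical. There $u$ differs from $s$ at some $x$ and from $t$ at some $y$. So $(x,s_x,t_x)\in\Omega$ and $(y,s_y,t_y)\notin\Omega$. By (i) the first move forces the second, a contradiction.
\end{proof}
We say that the tuple $u$ in (iii) is obtained by \emph{switching $s$ to $t$ on $\Omega$}.

Forcing need not be transitive, because a chain of moves may return to a variable. Inside a component with three variables this causes no harm.
\begin{lemma}\label{lem:complete}
Let $K$ be a component that involves at least three variables, and let $\mu,\nu\in K$ be moves at different variables. Then $\mu$ forces $\nu$. If some move of $K$ strictly forces another, then $\mu$ strictly forces $\nu$.
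\end{lemma}
\begin{proof}
Two consecutive forcings on three distinct variables compose, by conjunction and forgetting of the middle variable. The result is strict if one of the two is.

Take a walk from $\mu$ to $\nu$ in $K$ that visits at least three variables and uses a strict forcing if there is one. Let $x_0,\dots,x_n$ be its variables. For some $0<i<n$ the variables $x_{i-1},x_i,x_{i+1}$ are distinct, so position $i$ can be removed. If $n=2$ this finishes the proof. If $n\ge3$ and three variables remain, we use induction on $n$. Otherwise $x_i$ occurs only once. In that case we remove instead an interior position next to $i$. This is allowed, and it keeps the three variables $x_0,x_i,x_n$.
\end{proof}

The next lemma justifies the names of the components. Its first part is the only step of the structural analysis that uses the bound on the dimension.
\begin{lemma}\label{lem:types}
Let $R\in\C$.
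\begin{enumerate}[(i)]
\item At most two repairs of a critical tuple of $R$ lie in any one Krom component.
\item If $R$ is contained in a product of affine pairs, each identified with $\{0,1\}$, then $R$ is defined by linear equations modulo $2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that three repairs $\mu_1,\mu_2,\mu_3$ lie in a Krom component $K$. By restriction and forgetting we get a constraint on these three literals that excludes $000$ and contains $100$, $010$ and $001$. As $K$ involves at least $k+5$ variables, we can choose a set $Y$ of $k+2$ further variables, with one pair of values from $K$ at each.

Let $\nu_1,\nu_2,\nu_3$ be literals on distinct variables of $Y$. By Lemma~\ref{lem:complete}, $\F$ contains the implications $\mu_i\supset\nu_i$. Conjoining them and forgetting the variables of the $\mu_i$ gives $\nu_1\lor\nu_2\lor\nu_3$. So $\F$ contains all clauses of length two or three over $Y$. For $3\le j\le k$, a clause of length $j+1$ is the resolvent of clauses of lengths $j$ and $3$ on a variable of $Y$ that it does not mention. Hence $\F$ contains all clauses of length $k+1$ over $Y$, and all their conjunctions. Its dimension exceeds $k$, a contradiction.

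(ii) We use induction on the arity $n$. For $n\le2$ the claim can fail only if $R$ has exactly three tuples. This would be a strict forcing between affine moves. By Lemma~\ref{lem:basic}(ii) both lie in one component, which is impossible.

Let $n\ge3$. If $R$ has no critical tuple, it is the conjunction of its proper projections, and we are done. Otherwise we may assume that $R$ excludes $0$ and contains the unit vectors $e_1,\dots,e_n$. By induction, each face $x_i=0$ of $R$ consists exactly of its vectors of odd weight. Also by induction, forgetting $x_n$ gives all of $\{0,1\}^{n-1}$. So the face $x_n=1$ contains all its vectors of odd weight. This face is an affine space and omits $e_2+e_n$, which lies in the face $x_1=0$. Therefore $R$ is the set of vectors of odd weight.
\end{proof}

An \emph{arc} is a move that is down or affine. A move and its reverse are both arcs exactly when the move is affine. For tuples on the same scope we write $s\to t$ if every coordinate is unchanged or changes along an arc. A nonempty set of tuples, or of values of one variable, is \emph{connected} if $\to$ makes it strongly connected. A \emph{sink} of such a set is a strongly connected component from which no other element of the set can be reached.

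Let $s\cdot t$ be the result of switching $s$ to $t$ on all arcs. Every $R\in\C$ is closed under this operation. Consequently \emph{arcs lift}: if $s\in R$, $q\in R_Y$ and $s_Y\to q$, then $s\to s'$ for some $s'\in R$ with $s'_Y=q$. Indeed, take $s'=s\cdot t$ for any $t\in R$ with $t_Y=q$.

\begin{lemma}[square rule]\label{lem:square}
Let the scope of $R\in\C$ be split into two parts. If $(p,q),(p',q),(p,q')\in R$, $p\to p'$ and $q\to q'$, then $(p',q')\in R$.
\end{lemma}
\begin{proof}
Restrict every variable to its values in the three tuples. Suppose $u=(p',q')\notin R$, and pass to a projection for which $u$ is critical. Its scope meets both parts. The reverse of every repair is an arc, so by Lemma~\ref{lem:basic}(i) and (ii) every repair is an arc too. Thus all repairs are affine. By Lemma~\ref{lem:types}(ii) the projection contains the sum of the three tuples, which is $u$. This is a contradiction.
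\end{proof}

\subsection{Connected constraints}
Let the scope of a nonempty $R\in\C$ be split into nonempty parts $I$ and $J$. View $R$ as an undirected bipartite graph between $R_I$ and $R_J$. Two elements of one side are in the same \emph{class} if a path of this graph joins them. We call $R$ \emph{linked} if each side has only one class.

The class of $p\cdot p'$ depends only on the classes of $p$ and $p'$. To see this, let $p$ and $\tilde p$ have the common neighbour $q$, and let $q'$ be a neighbour of $p'$. Then $p\cdot p'$ and $\tilde p\cdot p'$ have the common neighbour $q\cdot q'$. The second argument is treated in the same way.

\begin{lemma}\label{lem:linked}
Let $R\in\C$ have arity at most $r$. If $R$ is linked and $R_I,R_J$ are connected, then $R=R_I\times R_J$.
\end{lemma}
\begin{proof}
A \emph{zigzag} is a relational composition of subsets of $R$ that belong to $\C$, read alternately from one side to the other. It is a relation $S\subseteq P\times P'$ with $P,P'\in\{R_I,R_J\}$. A zigzag need not belong to $\C$, as it may involve two copies of a variable. However, each image $S(p)$ does belong to $\C$.

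\emph{Claim 1. Let $p\to p'$ in $P$, where the changes are either all down or all in one affine component $K$. If $(p,q),(p',q),(p,q')\in S$ and $q\to q'$, then $(p',q')\in S$.}

In the first case, switch $(p,q')$ to $(p',q)$ on the down moves. This coordinatewise operation preserves every factor of $S$, and so it preserves $S$. No change from $q'$ to $q$ is down, so the result is $(p',q')$.

In the second case, $K$ involves more than $r$ variables. So it has a move $(z,a,b)$ with $z\notin I\cup J$. By Lemma~\ref{lem:complete}, $\C$ contains the equivalence between this move and each change from $p$ to $p'$. Hence $\{(a,p),(b,p')\}\in\C$. Compose this constraint with the factors of $S$, one at a time, keeping $z$. Each step involves at most $r+1$ variables. Therefore
\[(\{a\}\times S(p))\cup(\{b\}\times S(p'))\in\C,\]
and the square rule proves the claim.

\emph{Claim 2. If all images $S(p)$ are nonempty and one of them is $P'$, then $S=P\times P'$.}

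By Lemma~\ref{lem:basic}(iii), every step $p\to p'$ in $P$ splits into steps in $P$ of the kind in Claim~1: switch first on the down moves, then on one affine component after another. Consider such a step with $S(p)=P'$. By Claim~1 the nonempty set $S(p')$ is closed under $\to$ in $P'$, so it equals $P'$. As $P$ is connected, the claim follows.

\emph{Claim 3. If a zigzag $S$ projects onto $P$ and $P'$, and any two elements of $P$ have a common $S$-neighbour, then $S=P\times P'$.}

We show by induction that any $j$ elements $p_1,\dots,p_j$ of $P$ have a common neighbour. Let $j\ge3$ and $N=S(p_3)\cap\dots\cap S(p_j)\in\C$. The relation ``$p$ and $p'$ have a common neighbour in $N$'' is a zigzag. By the induction hypothesis it relates $p_3$ to every element of $P$. By Claim~2 it relates $p_1$ to $p_2$, as required. Thus some element of $P'$ is a neighbour of all of $P$. Now apply Claim~2 to $S^{-1}$.

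Finally, let $S_0=R$ and let $S_{i+1}$ be $S_i$ followed by $S_i^{-1}$. Since $R$ is linked, $S_i=R_I\times R_I$ for large $i$. Repeated use of Claim~3 gives $S_0=R_I\times R_J$.
\end{proof}

\begin{lemma}\label{lem:connected}
Let $R\in\C$ be nonempty and of arity at most $r$. If every unary projection $R_x$ is connected, then $R$ is connected.
\end{lemma}
\begin{proof}
We first observe the following. Let a connected set $A$ of values be one side of a constraint of $\C$ that is not linked. Then every subset of $A$ that meets all classes is connected. Indeed, let $a\to b$ join different classes, and let $a',b'$ lie in the classes of $a,b$. Then $a'\cdot b'\in\{a',b'\}$ lies in the class of $a\cdot b=b$, so $a'\to b'$. The classes form a strongly connected graph with at least two vertices, and the observation follows.

We use induction on $\sum_x|R_x|$, and may assume that the arity is at least two. Let $M$ be a sink of $R$ and suppose $t\in R\setminus M$. For each $x$, the constraint $\Forget(R,\{x\})$ is connected by induction. Since arcs lift, $M$ projects onto it. So $t[x/v_x]\in M$ for some $v_x\ne t_x$.

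Fix $x$ and let $R^*=R\land(x\ne v_x)$. If $R$ is linked between $x$ and the other variables, then by Lemma~\ref{lem:linked} it is a product of connected sets, and we are done. Otherwise $R^*_x$ is connected by the observation, because $t_x$ and $v_x$ lie in one class.

Now let $y\ne x$. If $R_{\{x,y\}}$ is linked, it is a product and $R^*_y=R_y$. If it is not linked, then $t_x$ and $v_x$ again lie in one class. So $R^*_y$ meets every class of $R_y$, and is connected.

By induction $R^*$ is connected. It contains $t$ and also $t[y/v_y]\in M$. Hence $t\in M$, a contradiction.
\end{proof}

Let $R\in\C$ be nonempty, and choose a sink $A_x$ of each $R_x$. Write $A_X=\prod_{x\in X}A_x$. Two variables $x,y$ are \emph{tied} if, for every $t\in R$, we have $t_x\in A_x$ exactly when $t_y\in A_y$. The classes of this equivalence relation are called \emph{strands}. Note that if $s,t\in R$ and $s_x\in A_x$, then $(s\cdot t)_x\in A_x$.

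\begin{proposition}\label{prop:sinks}
Let $R$ and the sinks be as above, and let $X=\Var(R)$.
\begin{enumerate}[(i)]
\item If $R_Y$ meets $A_Y$ for every $Y\subseteq X$ with $|Y|\le\ell$, then $R$ meets $A_X$.
\item Let $|X|\le r$ and let $R$ meet $A_X$. If $u\in A_X$ and $u_K\in R_K$ for every strand $K$, then $u\in R$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take a counterexample with $X$ minimal, so that $|X|>\ell$. For each $x$ there is a tuple $t^x\in R$ that lies in the chosen sinks at all variables other than $x$. This property is preserved if all the $t^x$ are multiplied on the right by one tuple of $R$. Entries that are equal stay equal.

Suppose that two of these tuples have different values $a,b\in A_y$ at some $y$. Follow a path from $a$ to $b$ in $A_y$, and at each step multiply by a tuple of $R$ that has the next value of the path at $y$. The first entry follows the path. The second stays at $b$ or joins the first. In the end they are equal.

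By repeating this we obtain $u\in A_X$ and values $v_x$ with $t^x=u[x/v_x]$. As $R$ misses $A_X$, the tuple $u$ is critical and $v_x\notin A_x$. So no repair is an arc. If a repair were up, its reverse would force the other repairs to be down. Thus all repairs are balanced and not affine, and by Lemma~\ref{lem:basic} they lie in one component. If it is small then $|X|\le\ell$, and if it is Krom then $|X|\le2$ by Lemma~\ref{lem:types}(i). Both are contradictions.

(ii) We use induction on $|X|$, and may assume that there are at least two strands. Then there is $t\in R$ for which both $I=\{x\mid t_x\in A_x\}$ and $J=X\setminus I$ are nonempty. These sets are unions of strands. By induction,
\[u_I\in P:=R_I\cap A_I,\qquad u_J\in P':=R_J\cap A_J.\]
Let $R'=R\cap A_X$. Since arcs lift, $R'$ projects onto every $A_x$. So $P$ and $P'$ are connected by Lemma~\ref{lem:connected}. Lifting arcs again shows that $R'$ projects onto $P$ and $P'$.

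Suppose that $R'$ is not linked. Then some step $p\to p'$ in $P$ enters the class of $t_I$ from another class. Take $(p,q)\in R'$. No arc leaves a sink, so $(p,q)\cdot t=(p\cdot t_I,q)$, and this tuple is in $R'$. Hence $p\cdot t_I$ is in the class of $p$. But it is also in the class of $p\cdot p'=p'$, a contradiction. So $R'$ is linked, and Lemma~\ref{lem:linked} gives $R'=P\times P'$. This set contains $u$.
\end{proof}

The algorithm will discard values until only affine pairs remain. The following proposition deals with that case.

\begin{proposition}\label{prop:maltsev}
Let $L_x\subseteq D$ be sets in which all pairs of distinct values are affine. From the binary constraints of $\C$ one can compute Mal'tsev operations $m_x$ on $L_x$ that preserve every $R\in\C$ with $R\subseteq\prod_{x\in\Var(R)}L_x$.
\end{proposition}
\begin{proof}
For such a constraint $R$ and $a\in R_x$, let the \emph{fibre} $R(a)$ be the set of tuples on the other variables that extend $x=a$. All moves within the sets $L_x$ are arcs. So by the square rule two fibres at $x$ are equal or disjoint.

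Call $c$ an \emph{apex} of a three-element set $\{a,b,c\}\subseteq L_x$ if $\C$ contains a constraint $\{(a,p),(b,p),(c,q)\}$ on $(x,z)$, where $\{p,q\}$ is an affine pair at some $z\ne x$. By Lemma~\ref{lem:complete}, the witness $z$ can be moved to any variable of that affine component other than $x$. We need three facts.
\begin{enumerate}[(a)]
\item A set has at most one apex. Otherwise take witnesses on different variables, conjoin them and forget $x$. The result has exactly three tuples, contrary to Lemma~\ref{lem:types}(ii).
\item A bijection in $\C$ between three-element subsets of $L_x$ and $L_y$ maps an apex to an apex. For this, take a witness other than $x,y$ and compose.
\item If $R(a)=R(b)\ne R(c)$, then $c$ is the apex of $\{a,b,c\}$. For this, take a minimal set $Z$ on which $R(a)$ and $R(c)$ have disjoint projections, and take $z\in Z$. There are $s\in R(a)$ and $t\in R(c)$ that agree on $Z\setminus\{z\}$. Fix those values, restrict $z$ to $\{s_z,t_z\}$, and project on $(x,z)$.
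\end{enumerate}
If two arguments of $m_x$ are equal, let $m_x$ return the remaining one. On three distinct values, let it return their apex if there is one, and the first argument otherwise.

Suppose that $t^1,t^2,t^3\in R$ and $u=m(t^1,t^2,t^3)\notin R$. Restrict every variable to its values in these three tuples, and pass to a projection for which $u$ is critical. Call it $R$ again. Its arity is at least two. At each $x$ there are two or three distinct fibres, since $R(u_x)\ne R(v_x)$.

Suppose that there are exactly two at every variable. By (c) and the definition of $m_x$, exactly one of $t^1_x,t^2_x,t^3_x$ has the fibre of $u_x$. In the three tuples, replace the entries one at a time by whichever of $u_x,v_x$ has the same fibre. We obtain three tuples of $R\cap\prod_x\{u_x,v_x\}$ with sum $u$. This contradicts Lemma~\ref{lem:types}(ii).

So some $x$ has three disjoint fibres $R(a),R(b),R(c)$. If the arity is two, then $R$ is a bijection, and by (b) the tuple $u$ is one of the $t^i$. Hence the arity is at least three. Forgetting any $z\ne x$ makes the fibres of $u_x$ and $v_x$ equal. It makes the third fibre equal to them as well, since otherwise the third value would be the apex and $m_x$ would have returned it.

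Take $s\in R(a)$ and distinct variables $y,z\ne x$. By the last paragraph, $s[y/p]\in R(b)$ and $s[z/q]\in R(c)$ for some $p,q$. The square rule for $\Forget(R,\{x\})$ puts $s[y/p][z/q]$ in one of the fibres too. Some fibre contains exactly one of these four tuples. Forbid its value of $x$ and forget $x$. Exactly three of the four tuples remain, contrary to the square rule.
\end{proof}

\subsection{A consistency-based algorithm}
Let $\Sigma$ be a theory with $n$ variables, arity at most $r$ and dimension at most $k$. Let $\C$ be the closure of $\Sigma$ and the unary constraints on its variables under forgetting and under conjunctions with at most $w$ variables. It has $O(n^w)$ members. So $\C$ and the types of all moves can be computed in polynomial time. We compute them once, and use them in all recursive calls.

The algorithm receives a theory $\Gamma\subseteq\C$ of arity at most $r$. Initially $\Gamma=\Sigma$. A round uses the following four constructions.

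\medskip\noindent\emph{Step 1: consistency.} For each set $X$ of at most $w$ variables of $\Gamma$, let $P_X\subseteq D^X$ be the conjunction of the constraints of $\Gamma$ whose scope lies in $X$. Replace $P_X$ by $P_X\land(P_Y)_{X\cap Y}$ as long as this changes something. In the end every $P_X$ belongs to $\C$ and is satisfied by all solutions of $\Gamma$, and $(P_X)_Y=P_Y$ for $Y\subseteq X$. We call $L_x=P_{\{x\}}$ the \emph{list} of $x$. The remaining steps assume that no $P_X$ is empty and that some list contains a pair that is not affine.

\medskip\noindent\emph{Step 2: a disconnected set.} Form a graph whose vertices are the pairs $(x,B)$, where $B\subseteq L_x$ is nonempty and not connected. There is at least one vertex. Draw an edge from $(x,B)$ to $(y,B')$ if $y\ne x$ and $B'$ is the image of $B$ under $P_{\{x,y\}}$. Choose a vertex $(x_0,B)$ in a strongly connected component that no edge leaves. For $|X|<w$ put
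\[Q_X=\bigl(P_{X\cup\{x_0\}}\land(x_0\in B)\bigr)_X.\]
Again $Q_X\in\C$ and $(Q_X)_Y=Q_Y$. Put $B_y=Q_{\{y\}}$, and let $W$ be the set of variables $y$ for which $B_y$ is not connected. Thus $x_0\in W$.

\begin{lemma}\label{lem:return}
If $s$ is a solution of $\Gamma$ and $s_y\in B_y$ for some $y\in W$, then $s$ satisfies every $Q_X$.
\end{lemma}
\begin{proof}
It suffices to show that $b=s_{x_0}$ lies in $B$, and we may assume $y\ne x_0$. The vertex $(y,B_y)$ is a successor of $(x_0,B)$. So there is a path $(y_0,B^0),\dots,(y_j,B^j)$ from it back to $(x_0,B)$. Starting from $a_0=s_y$, we find values $a_i\in B^i$ such that some tuple of $P_{\{y_i,x_0\}}$ has $y_i=a_i$ and $x_0=b$. To get $a_{i+1}$, extend that tuple to $P_{\{y_i,y_{i+1},x_0\}}$. Since $y_j=x_0$, we have $b=a_j\in B$.
\end{proof}

\noindent\emph{Step 3: sinks.} Choose sinks as in the next lemma. For $y\notin W$ we necessarily have $A_y=B_y$.

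\begin{lemma}\label{lem:choose}
One can find in polynomial time a sink $A_y$ of every $B_y$ such that $Q_X$ meets $A_X$ whenever $|X|\le\ell$.
\end{lemma}
\begin{proof}
Treat the variables one by one, keeping the condition for those already treated. Suppose that no sink $A$ of $B_z$ can be chosen for the next variable $z$. Then for each $A$ there is a set $X_A$ of fewer than $\ell$ earlier variables such that $Q_{X_A\cup\{z\}}$ misses $A_{X_A}\times A$. The union $X$ of these sets has fewer than $d\ell$ variables. By Proposition~\ref{prop:sinks}(i), $Q_X$ has a tuple in $A_X$. Extend it to $Q_{X\cup\{z\}}$, and lift a path from its value at $z$ to a sink of $B_z$. The other values stay in their sinks. This is a contradiction.
\end{proof}

\noindent\emph{Step 4: strands.} Call $y$ and $z$ tied if they are tied in $Q_{\{y,z\}}$. This is an equivalence relation, by consistency on three variables. Its classes, again called strands, induce the strands of every $Q_X$. The variables outside $W$, if there are any, form one strand. For a strand $K\subseteq W$, let $\Gamma_K$ consist of the unary constraints $y\in A_y$ for $y\in K$ and the constraints $Q_{X\cap K}$ for all scopes $X$ of $\Gamma$.

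\begin{algorithm}[t]
\LinesNumbered
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A theory $\Gamma\subseteq\C$ of arity at most $r$}
\Output{Whether $\Gamma$ is satisfiable}
\While{true}{
 compute the constraints $P_X$ and the lists $L_x$ (Step 1)\;
 \If{some $P_X$ is empty}{\Return{false}\;}
 \If{all pairs in all lists are affine}{
   restrict $\Gamma$ to the lists\;
   \Return{the answer given by Proposition~\ref{prop:maltsev} and Theorem~\ref{thm:BD}}\;}
 compute $(x_0,B)$, $W$, the sinks $A_y$ and the strands (Steps 2--4)\;
 \eIf{Solve$(\Gamma_K)$ is false for some strand $K\subseteq W$}
   {add $y\notin A_y$ to $\Gamma$ for some $y\in K$\;}
   {add $x_0\notin B\setminus A_{x_0}$ to $\Gamma$\;}
}
\caption{Solve($\Gamma$)}\label{alg}
\end{algorithm}

\begin{proposition}\label{prop:correct}
Algorithm~\ref{alg} decides whether $\Gamma$ is satisfiable. For fixed $d$, $r$ and $k$ it runs in polynomial time.
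\end{proposition}
\begin{proof}
Every round except the last removes a value from a list. So a call has at most $nd+1$ rounds, each with at most $n$ recursive calls. For $y\in W$ the sink $A_y$ is a proper subset of $L_y$. Hence the largest list becomes smaller in each recursive call, and the recursion has depth at most $d$. All other work is polynomial.

It remains to show that the added constraints preserve satisfiability. Suppose that $\Gamma_K$ is unsatisfiable and that $s$ is a solution of $\Gamma$ with $s_y\in A_y$ for some $y\in K$. By Lemma~\ref{lem:return}, $s$ satisfies every $Q_X$. As $K$ is a strand, $s_K\in A_K$. So $s_K$ solves $\Gamma_K$, a contradiction.

Suppose next that all $\Gamma_K$ are satisfiable, and let $s$ be a solution of $\Gamma$ with $s_{x_0}\in B$. Let $u$ agree with $s$ outside $W$, and with a fixed solution of $\Gamma_K$ on each strand $K\subseteq W$. Consider a scope $X$ of $\Gamma$. Since $|X|\le r\le\ell$, the constraint $Q_X$ meets $A_X$. Moreover $u_X\in A_X$, and the part of $u_X$ on each strand belongs to the corresponding projection of $Q_X$. Proposition~\ref{prop:sinks}(ii) gives $u_X\in Q_X\subseteq P_X$. So $u$ is a solution of $\Gamma$ with $u_{x_0}\in A_{x_0}$.
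\end{proof}

\subsection{Complexities}
\subsubsection{Arbitrary finite domains}
\begin{theorem}\label{thm:main}
Let $\F$ be a set of constraints over a finite domain that contains all unary constraints and is closed under conjunction and forgetting.
\begin{enumerate}[(i)]
\item If $\F$ has finite dimension, then $\SAT_r(\F)$ is solvable in polynomial time for every fixed $r$.
\item If $\F$ has infinite dimension, then $\SAT_3(\F)$ is NP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The dimension of an input is at most that of $\F$, so Proposition~\ref{prop:correct} applies.

(ii) The domain has finitely many pairs. So there is one pair $\{a,b\}$ such that, for every $n$, $\F$ contains all subsets of $\{a,b\}^n$ on some $n$ variables. By forgetting, it contains all clauses on these variables, written over $\{a,b\}$. Thus every 3-CNF theory, written over $\{a,b\}$, is an instance of $\SAT_3(\F)$.
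\end{proof}

The six problems of \cite{Wang} ask the following about theories $\Pi,\Sigma$ and a set $V$ of variables.
\begin{center}
\begin{tabular}{ll}
\textsc{var-independence} & $\Forget(\Pi,V)\equiv\Pi$\\
\textsc{var-strong} & $\Forget(\Sigma,V)\models\Pi$\\
\textsc{var-weak} & $\Pi\models\Forget(\Sigma,V)$\\
\textsc{var-match} & $\Forget(\Sigma,V)\equiv\Pi$\\
\textsc{var-entailment} & $\Forget(\Pi,V)\models\Forget(\Sigma,V)$\\
\textsc{var-equivalence} & $\Forget(\Pi,V)\equiv\Forget(\Sigma,V)$
\end{tabular}
\end{center}

\begin{corollary}\label{cor:six}
Let $\F$ be a fragment and let $r\ge3$ be fixed. Under the promise that $\Pi\cup\Sigma$ is an instance of $\SAT_r(\F)$, the six problems have the complexities shown in Table~\ref{tab}.
\end{corollary}
\begin{proof}
We have $\Forget(\Sigma,V)\models\Pi$ exactly when, for every $R\in\Pi$ and every tuple $u\notin R$ on its scope, fixing the variables of $\Var(R)\setminus V$ as in $u$ makes $\Sigma$ unsatisfiable. These are polynomially many unsatisfiability tests within $\F$. Independence is the case $\Sigma=\Pi$. For the other four problems, a counterexample is an assignment, and it is checked by at most two satisfiability tests within $\F$. This gives all the upper bounds.

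Let the dimension be infinite, and write 3-CNF theories over $\{a,b\}$ as in Theorem~\ref{thm:main}. Add a constraint $z=a$ on a new variable, and let $V$ contain all variables. The theory is independent of $V$ exactly when it is unsatisfiable. So the first two problems are co-NP-hard.

For the others, take a sentence $\forall U\exists V\varphi$ with $\varphi$ in 3-CNF. Deciding such sentences is $\Pi_2^{\rm P}$-hard \cite{Stockmeyer}. Let $\Pi$ restrict the variables of $U$ to $\{a,b\}$, and let $\Sigma$ consist of $\Pi$ and the clauses of $\varphi$. Each of the four questions has a positive answer exactly when the sentence is true.
\end{proof}

\subsubsection{Propositional fragments}
Now let $D=\{0,1\}$, so that moves are just literals.

\begin{definition}
A \emph{block scheme with bound $b$} consists of a change of signs and a partition of the atoms into a set $H$ and any number of blocks. Each block is declared Krom, affine or small, and small blocks have at most $b$ atoms. A formula \emph{fits} the scheme if, after the change of signs, it is equivalent to a conjunction of Horn clauses over $H$ and of formulas
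\[h_1\land\dots\land h_j\supset\psi\qquad(j\ge0,\ h_1,\dots,h_j\in H).\]
Here $\psi$ is a clause of at most two literals over a Krom block, a parity equation over an affine block, or any clause over a small block.
\end{definition}

\begin{theorem}\label{thm:bool}
\begin{enumerate}[(i)]
\item If a propositional fragment has finite dimension $k$, then all its members fit one block scheme with bound $k+4$.
\item The formulas that fit a block scheme with bound $b$ form a fragment of dimension at most $\max(2,b)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $\C=\F$ and $r=2$, so that $\ell=k+4$. The blocks are the sets of atoms of the balanced components, with their types. Let $H$ contain the other atoms, and change signs so that the down literals are the negative literals over $H$.

Let $c$ be a prime implicate of a satisfiable $\varphi\in\F$. The tuple that falsifies $c$ is critical for the projection of $\varphi$ on $\Var(c)$, and the literals of $c$ are its repairs. By Lemma~\ref{lem:basic}, either $c$ is a Horn clause over $H$, or $c$ has the form $G\supset c'$, where $G$ is a conjunction of atoms of $H$ and $c'$ is a clause over one block. If the block is Krom, then $c'$ has at most two literals by Lemma~\ref{lem:types}(i). If it is affine, let $\psi$ be the projection of $\varphi\land G$ on $\Var(c')$. By Lemma~\ref{lem:types}(ii), $\psi$ is a system of parity equations. Also $\varphi\models G\supset\psi$, and $G\supset\psi$ implies $c$. So every prime implicate of $\varphi$ follows from a consequence of $\varphi$ that fits the scheme.

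(ii) Unary constraints fit the scheme, and conjunctions of fitting formulas do too. To forget $h\in H$, drop tautologies and let $G_1\supset h,\dots,G_j\supset h$ be the conjuncts in which $h$ is positive. Delete them, substitute $G_1\lor\dots\lor G_j$ for $h$ in the other conjuncts, and distribute. The result fits the scheme.

To forget an atom $q$ of a block, let $G_i\supset\psi_i$ be the conjuncts of that block, and regard each $G_i$ as a set of atoms. Replace these conjuncts by the formulas
\[\textstyle G\supset\Forget\bigl(\bigwedge_{G_i\subseteq G}\psi_i,\{q\}\bigr)\qquad(G\subseteq\bigcup_iG_i).\]
This is correct because the conclusion becomes stronger as $G$ grows. The result fits the scheme because Krom and affine formulas are closed under forgetting.

Finally, suppose that the positive clause on a set $Y$ of at least three atoms fits the scheme. By forgetting, it has a representation that uses only atoms of $Y$. Some conjunct excludes the all-false assignment, and that conjunct is equivalent to the clause. It can only be a clause over a small block, so $|Y|\le b$.
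\end{proof}

\begin{theorem}\label{thm:fpt}
Let $\Sigma$ be a set of clauses and parity equations of any length, and let $k$ be its dimension. The satisfiability of $\Sigma$ can be decided in time $2^k|\Sigma|^{O(1)}$, where $|\Sigma|$ is the length of $\Sigma$, without knowing $k$.
\end{theorem}
\begin{proof}
Draw an edge from $\neg l$ to $l'$ whenever the distinct literals $l,l'$ occur together in a prime implicate of a member of $\Sigma$. For clauses and equations these edges can be read off directly. Each edge is a forcing in $\langle\Sigma\rangle$.

Define signs, $H$ and blocks from this graph as in Theorem~\ref{thm:bool}. The proof of Lemma~\ref{lem:basic}(ii) applies to this graph as well. So every member of $\Sigma$ is a Horn formula over $H$, a clause $G\supset c'$ with $c'$ over one block, or an equation over one block.

Reject if the Horn part is unsatisfiable. Otherwise substitute its least model. This preserves satisfiability, because atoms of $H$ occur elsewhere only negatively. What remains is a separate theory on each block, and its members belong to $\langle\Sigma\rangle$. Solve it as a Krom theory if all its members have at most two atoms, by Gaussian elimination if all are equations or literals, and by exhaustive search otherwise. A block with more than $k+4$ atoms lies in a Krom or affine component of $\langle\Sigma\rangle$. By Lemma~\ref{lem:types}, such a block falls under one of the first two cases.
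\end{proof}

\section{Related Work}\label{sec:related}
\subsection{Dichotomies for constraint languages}
Take a finite constraint language that contains all unary relations, and apply its relations to all tuples of variables. If the generated fragment has finite dimension, the language is tractable by Theorem~\ref{thm:main}. Otherwise it defines all clauses of length three over some pair of values, and is NP-hard. This recovers the P versus NP-complete dichotomy of Bulatov \cite{Bul11} for conservative languages and, for $d=2$, that of Schaefer \cite{Schaefer} with constants.

Languages with one sort for each variable are studied in \cite{KRT}. Carbonnel \cite{Carbonnel} showed that tractability of a conservative language can be recognized in polynomial time. Jonsson, Lagerkvist and Osipov \cite{JLO} add a bounded number of foreign constraints to a tractable language. In Theorem~\ref{thm:main} the many-sorted language of an instance may be NP-hard, and the number of constraints responsible for this is not bounded.

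\subsection{Algorithms for conservative constraints}
Several ideas of Section~\ref{sec:main} come from earlier work. Sinks under down and affine moves correspond to the as-components of Bulatov \cite{Bul16}. Lemmas~\ref{lem:connected} and~\ref{lem:choose} and Proposition~\ref{prop:sinks} are counterparts of the connectivity, consistency and rectangularity results in \cite{Barto,Bul16}. The choice in Step~2 and the recursion on strands follow Barto \cite{Barto}. Lemma~\ref{lem:linked} is modelled on the Absorption Theorem of Barto and Kozik \cite{BK}. Graphs on pairs of values are familiar from list homomorphism problems \cite{HR}.

The new points are that small components are subject to no algebraic condition, and that no copies of variables are available. Where the earlier arguments copy a variable, we store one bit in a spare variable of an affine component. The Mal'tsev operation is constructed explicitly for the same reason.

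\subsection{q-Horn theories}
For clauses, the graph in Theorem~\ref{thm:fpt} is essentially the one used to recognize q-Horn formulas \cite{BHS}, and its components are ordered as in \cite{APT}. Solving a Horn part first and then the parts that it guards is the idea of Truemper's monotone decomposition \cite{Truemper}. Theorem~\ref{thm:bool} shows that, once affine and small blocks are allowed, this form covers every propositional fragment of finite dimension.

\section{Concluding Remarks}\label{sec:conclusion}
We have classified the families of constraints that contain all unary constraints and are closed under conjunction and forgetting. For bounded arity over a finite domain, the only obstacle to tractability is the presence of all Boolean functions on arbitrarily large sets of variables. In the propositional case the remaining fragments are contained in a mild extension of the q-Horn form.

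Three questions are left open. For $d\ge3$ our proof needs the arity bound, in particular to find a spare variable in Lemma~\ref{lem:linked}, and its running time has an exponent that depends on the dimension. We do not know whether either restriction is necessary. We have also not determined which fragments of finite dimension have tractable \textsc{var-equivalence}. Finally, one may ask whether Theorem~\ref{thm:main} holds when only the unary constraints $x=a$ are required, with Boolean values represented by disjoint sets of domain values. A positive answer would extend the general dichotomy of Bulatov \cite{Bul17} and Zhuk \cite{Zhuk} in the same way.

\end{document}
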